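# Comparing many treatments from finite samples: minimax theory for comparability criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

A comparison of many treatments is often judged by a list of implications. For example, a provider that is better than another for every kind of patient should be ranked higher. Existing theory asks when parameters obeying such a comparability criterion are identified. We ask when the criterion can be met from $n$ observations, by any procedure. For any list of $m$ implications with convex premises, we bound the minimax error probability $\alpha_n^*$ on both sides through the Rényi radius of the tightest family of premises with contradictory conclusions. When likelihood ratios are bounded, this gives $\log(1/\alpha_n^*)=n\rho+O(\sqrt{n\rho\log m}+\log m)$, where $\rho$ is the Kullback–Leibler radius. Neither the dimension of the model nor the number of contradictory families appears. The proof constructs an estimator that is close to every convex hypothesis containing the truth, even when the truth cannot be estimated. For ranking $d$ treatments, we obtain the smallest resolvable difference, with its exact leading constant at high confidence, in convex causal models that allow arbitrary positivity violations and unmeasured confounding. With estimated nuisance functions, we give a doubly robust ranking procedure and prove that it is minimax optimal up to constants for every overlap pattern.

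## 1 Introduction

Regulators and patients routinely ask for rankings of hospitals or dialysis facilities. Providers are numerous, each sees its own mix of patients, and most patients could not have attended most providers. Treatment-specific means are then unidentified, and it is not obvious what a ranking should be required to achieve.

McClean et al. (2024) gave an answer, building on the axioms of Roessler et al. (2021). Their comparability criterion asks that a treatment whose conditional mean outcome is almost surely larger than another's receive the larger parameter. They showed that parameters defined by dynamic stochastic interventions can be comparable and identified only if some subpopulation can receive every treatment. That result concerns infinite samples and one class of parameters. It does not say whether a given study can support a ranking, or how small a difference the study can resolve. Their inference also keeps the number of treatments $d$ fixed, and they name growing $d$ as an open direction.

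Most methods choose one target population and estimate each treatment's mean there. Trimming, generalized overlap weights and template matching all take this form (Crump et al., 2009; Li and Li, 2019; Silber et al., 2014). Kramer et al. (2026) give minimax theory for many treatment-specific means under sparsity and weak positivity. Lal (2024) and Mazaheri et al. (2023) show how comparisons made in different populations or contexts produce reversals and cycles. None of these papers determines the limits of ranking itself.

Classical minimax theory does not supply the answer either. It reduces problems over convex models to tests between two convex sets (Le Cam, 1973; Birgé, 1984; Donoho and Liu, 1991; Goldenshluger et al., 2015). But a ranking can be impossible even when every pair of treatments is easy to compare, because the data may be compatible with each link of a long cycle. There are at least $(d-1)!$ cycles, so a union bound over them costs a factor of order $d\log d$ in sample size. General bounds for decision making over convex models pay the logarithm of the number of decisions (Foster et al., 2022), which is again of order $d\log d$.

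Our main result reduces this cost to $\log d$. It applies to any finite list of implications with convex premises, and it has a matching lower bound. We use it to find the finest resolution at which many treatments can be ranked, and to identify the overlap this requires. We then treat observational studies, where the covariate distribution and propensity scores are unknown.

### 1.1 Structure of the paper

Section 2 gives the setup. Section 3 defines general comparability criteria and bounds their minimax error. Section 4 derives the resolution of a ranking and relates it to positivity. Section 5 develops the doubly robust procedure and its lower bound. Section 6 discusses limitations. Proofs are in the appendix.

## 2 Setup and background

### 2.1 Data and nuisance functions

We observe $n$ independent copies of $Z=(X,A,Y)\sim\mathbb P$. Here $X\in\mathbb R^p$ are covariates, $A\in\{1,\dots,d\}$ is the treatment with $d\ge2$, and $Y=Y^A\in[0,1]$ is the outcome. The counterfactual law $\mathbb P^c$ of $(X,A,Y^1,\dots,Y^d)$ lies in a model $\mathcal P^c$.

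Let $\pi_a(X)=\mathbb P(A=a\mid X)$ and $\mu_a(X)=\mathbb E(Y^a\mid X)$. We call the law of $(X,A)$ the *design*. We fix a subset $V\subseteq X$ of the covariates.

### 2.2 Mathematical notation

For a vector of functions $f=(f_1,\dots,f_d)$, let $\|f\|_\pi^2=\mathbb E\sum_a\pi_a(X)f_a(X)^2$. The symbol $\lesssim$ hides an absolute constant. The Rényi divergence of order $s$ is

$$D_s(Q\|P)=\frac1{s-1}\log\int q^sp^{1-s},$$

and $D_1$ is the Kullback–Leibler divergence. For a set $K$ of laws, $D_s(Q\|K)=\inf_{P\in K}D_s(Q\|P)$.

We use the following standard facts (van Erven and Harremoës, 2014). The divergence $D_s$ is additive over products, nondecreasing in $s$, and jointly convex for $s\le1$. It tends to $D_1$ as $s\uparrow1$. Also $\int(\sqrt q-\sqrt p)^2\le D_1(Q\|P)\le\chi^2(Q\|P)$.

### 2.3 Causal assumptions

Section 4 uses two assumptions. Neither imposes positivity or exchangeability.

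**Assumption 1.** *Convexity:* $\mathcal P^c$ is convex, and its members share one law of $X$.

**Assumption 2.** *Neutral reference law:* $\mathcal P^c$ contains a law $\mathbb P_0^c$ under which $\mathbb E(Y^a\mid V)$ does not depend on $a$, and every observed law in the model satisfies $d\mathbb P/d\mathbb P_0\le M$.

**Example 1 (Regression models).** Fix any design. Assume binary outcomes, exchangeability ($Y^a\perp\!\!\!\perp A\mid X$ for all $a$), and $\mu\in\mathcal M$, where $\mathcal M$ is convex and contains the constant $1/2$. Both assumptions hold with $M=2$. The class $\mathcal M$ may be unrestricted, or it may impose smoothness, additivity or bounded effect heterogeneity. Outcomes in $[0,1]$ reduce to this case on replacing $Y$ by a Bernoulli$(Y)$ draw.

**Example 2 (Unmeasured confounding).** Fix the law of $X$ and nominal propensity scores $\pi^0$. With binary outcomes, assume only that

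$$\Gamma^{-1}\pi_a^0(X)\le\mathbb P^c(A=a\mid X,Y^a)\le\Gamma\pi_a^0(X).$$

This is a variant of the sensitivity model of Tan (2006). The constraints are linear in $\mathbb P^c$, and both assumptions hold with $M=2\Gamma$.

## 3 Comparability and minimax error

### 3.1 Comparability criteria

Say that $a$ *dominates* $b$ at margin $\delta\ge0$ if $\mathbb E(Y^a-Y^b\mid V)>\delta$ almost surely.

**Criterion 1 ($V$-comparability at margin $\delta$).** An ordering of the treatments must place $a$ above $b$ whenever $a$ dominates $b$ at margin $\delta$.

At $\delta=0$ these are the strict inequalities in the criterion of McClean et al. We apply them to the reported ordering, however it was computed.

More generally, let $\mathcal R$ be a finite set of possible reports. A *criterion* is a list of $m$ implications

$$\mathbb P^c\in H_j\ \Longrightarrow\ \text{the report lies in }R_j,\qquad j=1,\dots,m,$$

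with nonempty premises $H_j\subseteq\mathcal P^c$ and conclusions $R_j\subseteq\mathcal R$. This covers stochastic dominance, margins that vary by pair, comparisons restricted to neighboring providers, star ratings and shortlists.

A *procedure* is any possibly randomized map from the sample to $\mathcal R$. Its error is the supremum over $\mathbb P^c$ of the probability that some implication is violated. The *minimax error* $\alpha_n^*$ is the infimum of this error over procedures.

A set $S\subseteq\{1,\dots,m\}$ is a *conflict* if $\bigcap_{j\in S}R_j=\emptyset$. Let $K_j$ be the set of observed laws generated by $H_j$. The *conflict radius* of order $s$ is

$$\rho_s=\min_{S\text{ a conflict}}\ \inf_Q\ \max_{j\in S}D_s(Q\|K_j), \tag{1}$$

with $\min\emptyset=\infty$. It is small when one law $Q$ nearly fits each of several premises whose conclusions cannot all hold. The law $Q$ need not belong to the model.

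For Criterion 1, $j$ ranges over ordered pairs, so $m<d^2$. The minimal conflicts are the *cycles* $\{(a_1,a_2),\dots,(a_k,a_1)\}$ through $k\ge2$ distinct treatments.

**Example 3 (Three providers).** Let $X\in\{1,2,3\}$, and suppose stratum $x$ is treated by the two providers other than $x$. With indices modulo 3, set $\mu_{x+1}(x)=2/3$ and $\mu_{x+2}(x)=1/3$. Every pair of providers shares a stratum. Yet for $\delta<1/3$ the observed law is compatible with each statement "$a$ dominates $a+1$": take the unobserved values $\mu_a(a)=1$ and $\mu_{a+1}(a+1)=0$. Hence $\rho_s=0$.

### 3.2 The minimax error of a criterion

**Theorem 1 (Minimax error).** *Suppose $K_1,\dots,K_m$ are convex and dominated by one $\sigma$-finite measure, and let $Q$ in (1) range over laws dominated by it. Suppose every minimal conflict has at most $k$ elements. Then, for all $n\ge1$ and $0<\lambda<1<\gamma$,*

$$k^{-\gamma/(\gamma-1)}\,e^{-n\rho_\gamma}\ \le\ \alpha_n^*\ \le\ m^{1/(1-\lambda)}\,e^{-n\rho_\lambda}.$$

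The theorem needs no compactness, entropy or smoothness condition. Its prefactors are polynomial in $m$, although the numbers of conflicts and reports may be exponential. Both orders can be taken close to one, and this identifies the error exponent.

**Corollary 1 (Exact exponent).** *Suppose also that $m\ge2$, that a conflict exists, and that all laws in $\bigcup_jK_j$ have densities in $[1/M,M]$ with respect to one probability measure. Then, for a constant $C_M$ depending only on $M$,*

$$\big|\log(1/\alpha_n^*)-n\rho_1\big|\le C_M\big(\sqrt{n\rho_1\log m}+\log m\big).$$

For a single conflict among simple hypotheses, $\rho_1$ is the multivariate Chernoff exponent of Mishra et al. (2024). Vera-Sigüenza and Esposito (2026) give finite-sample Rényi bounds for two composite hypotheses. Goldenshluger et al. (2015) handle many convex hypotheses when conflicts are between pairs. Theorem 1 handles all conflicts of all sizes at once.

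### 3.3 Estimation up to convex hypotheses

The upper bound rests on the following result, which holds on any measurable sample space.

**Theorem 2 (One estimator for many convex hypotheses).** *Let $K_1,\dots,K_m$ be nonempty convex sets of laws, dominated by one $\sigma$-finite measure. For every $\lambda\in(0,1)$, $x>0$ and $c>1$, there is an estimator $\widehat Q$, dominated by the same measure, such that for every $j$,*

$$\sup_{P\in K_j}P^n\big\{D_\lambda(\widehat Q\|K_j)\ge x\big\}\le c\,m^{\lambda/(1-\lambda)}e^{-nx}.$$

Take $\lambda=1/2$. With probability $1-\alpha$, the estimate is then within Hellinger distance of order $\sqrt{\log(2m/\alpha)/n}$ of every listed set that contains the truth. It may be far from the truth itself. To meet a criterion, we accept the premises close to $\widehat Q$. They are all close to one law, so by (1) they contain no conflict. No union bound over conflicts is needed.

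The estimator is an average of sequential forecasts. Each hypothesis bets against the current forecast, in the direction of the forecast's projection onto that hypothesis. The forecast is chosen so that total wealth essentially cannot grow. A true hypothesis that stayed far from the forecasts would become rich, which is impossible.

The ingredients have precedents. Neutralizing a set of bets is the idea of defensive forecasting (Vovk et al., 2005) and of fixed-point regret algorithms (Blum and Mansour, 2007). Projections are known to yield tests valid over a convex hypothesis (Grünwald et al., 2024; Larsson et al., 2025). Averaging forecasts is standard (Yang and Barron, 1999).

The closest statement we know is that of Bousquet et al. (2021), who treat total variation balls in order to solve hypothesis selection. Total variation accuracy of order $n^{-1/2}$ is too coarse here. It ignores events of probability between $1/n$ and $n^{-1/2}$, and under weak overlap these can carry all the information.

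## 4 Resolution and positivity

### 4.1 The resolution of a ranking

The *resolution* $\delta_n^*(\alpha)$ is the infimum of the margins at which some procedure meets Criterion 1 with error at most $\alpha$.

Let $K_{(a,b)}(\delta)$ be the set of observed laws compatible with $a$ dominating $b$ at margin $\delta$. Define the *cycle modulus*

$$\Delta(\varepsilon)=\sup\Big\{\delta\ge0:\ \begin{array}{l}\text{there are a cycle }\mathcal C,\text{ a law }Q\text{ and laws }P_j\in K_j(\delta)\\ \text{with }D_1(Q\|P_j)\le\varepsilon^2\text{ for all }j\in\mathcal C\end{array}\Big\}, \tag{2}$$

with $\sup\emptyset=0$.

**Theorem 3 (Exact resolution).** *Suppose Assumptions 1 and 2 hold, $\alpha\le d^{-3}$ and $n\ge\log(1/\alpha)$. Let*

$$\varepsilon^2=\frac{\log(1/\alpha)}n,\qquad h^2=\frac{\log d}{\log(1/\alpha)}.$$

*There is an absolute constant $C$ such that, with $\theta=Ch\log(eM/h)$,*

$$e^{-\theta}\Delta(\varepsilon)\le\delta_n^*(\alpha)\le e^{\theta}\Delta(\varepsilon).$$

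In Example 1 the two sides differ by an absolute constant, uniformly over $n$, $d$, $V$, the design and the outcome model. In Example 2 the constant depends only on $\Gamma$. For fixed $M$, the ratio of the two sides tends to one whenever $\log(1/\alpha)/\log d\to\infty$. Thus $\Delta$ plays the role for rankings that the modulus of Donoho and Liu (1991) plays for one linear functional.

### 4.2 The necessary and sufficient positivity condition

We now evaluate the modulus in Example 1. Let $\mathcal M=\mathcal F^d$, where $\mathcal F$ contains the measurable functions into $[0,1]$ with $|f(x)-f(x')|\le\ell(x,x')$, for a given $\ell\ge0$. Taking $\ell\equiv1$ leaves the regressions unrestricted.

A *template* is a function $w(V)\ge0$ with $\mathbb Ew=1$. It describes a target population. Its error for treatment $a$ is

$$\operatorname{err}_a(w)=\sup\big\{\mathbb E(wf):f\in\mathcal F,\ \mathbb E(\pi_af^2)\le\varepsilon^2\big\}.$$

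This is the modulus for estimating $\mathbb E(w\mu_a)$; see Armstrong and Kolesár (2021) for the use of such moduli with treatment effects. For any $0\le u\le w$, Cauchy–Schwarz bounds it by a trimming bias plus a standard error:

$$\operatorname{err}_a(w)\le\mathbb E(w-u)+\varepsilon\sqrt{\mathbb E(u^2/\pi_a)}. \tag{3}$$

Define

$$\Omega(\varepsilon)=\max_{B\subseteq\{1,\dots,d\},\,|B|\ge2}\ \inf_w\ \frac1{|B|}\sum_{a\in B}\operatorname{err}_a(w).$$

**Theorem 4 (Positivity).** *Suppose $V=X$ or $\ell\equiv1$. For every design and every $\varepsilon\in(0,1]$,*

$$\frac{\Omega(\varepsilon)}{12\log(e/\varepsilon)}\le\Delta(\varepsilon)\le8\,\Omega(\varepsilon).$$

The same quantity governs conventional error levels.

**Corollary 2.** *Under the conditions of Theorem 4, let $d^{-3}\le\alpha\le1/10$, $n\ge3\log d$ and $\varepsilon^2=(\log d)/n$. Then*

$$\frac{\Omega(\varepsilon)}{\log d\,\log n}\lesssim\delta_n^*(\alpha)\lesssim\Omega(\varepsilon).$$

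Up to logarithms, ranking is possible exactly when every group of treatments has a template on which its members can be assessed accurately on average. The template may depend on the group, and this can matter.

**Example 4.** Let $X=0$ with probability $1/2$, and otherwise let $X$ be uniform on $\{1,\dots,d-1\}$. In stratum $x\ge1$, treatment is uniform over all providers except $x$. In stratum $0$, let $\pi_d=d^{-3}$, with the other providers equally likely.

For $|B|\ge d/2$, use stratum $0$ as the template. For smaller $B$, use the strata in $\{1,\dots,d-1\}\setminus B$. Then (3) gives $\Omega(\varepsilon)\le5\varepsilon\sqrt d$, the order in a balanced trial.

A single template, however, puts mass at least $1/2$ on stratum $0$ or at least $1/(2d)$ on another stratum. For $\varepsilon\le d^{-5/2}$, either case gives $\max_a\operatorname{err}_a(w)\ge\varepsilon d^{3/2}/2$.

## 5 Ranking with estimated nuisance functions

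An exchangeable model with unknown propensity scores is not convex, so it needs a separate argument. In this section we assume exchangeability, take $V=X$, and leave the regressions unrestricted. The design is unknown, and $\Delta$ denotes its modulus in Example 1.

Suppose estimates $\widehat\pi$ and $\widehat\mu$ come from an independent sample, and treat them as fixed. We require that $\widehat\pi(x)$ is a probability vector, that $\widehat\mu_a\in[0,1]$, and that $\pi_a\le\kappa\widehat\pi_a$ for a known $\kappa\ge1$. Either propensity score may vanish. With $0/0=0$, let $\beta\ge0$ bound the product of the errors:

$$\max_a\ \mathbb E\left\{\frac{(\pi_a-\widehat\pi_a)^2(\mu_a-\widehat\mu_a)^2}{\widehat\pi_a}\right\}\le\beta^2. \tag{4}$$

### 5.1 A doubly robust procedure

Fix $\delta\in(0,1)$. For $j=(a,b)$, let $\mathcal V_j=\{v\in[0,1]^d:v_a-v_b\ge\delta\}$. Start with weights $W_j=1$. For $i=1,\dots,n$, write $\langle u,v\rangle_i=\sum_c\widehat\pi_c(X_i)u_cv_c$ and do the following.

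1. Minimize $\sum_jW_j\langle u_j,u_j\rangle_i$ over $f\in[0,1]^d$ and vectors $u_j$. The constraints are that $f+u_j\in\mathcal V_j$ and that $u_j$ vanishes outside the two coordinates of $j$. Break ties by least Euclidean norm.
2. Record $s_{ij}=\langle u_j,u_j\rangle_i$.
3. Multiply $W_j$ by $1+\varphi_{ij}/(32\kappa)$, where
$$\varphi_{ij}=\langle u_j,\widehat\mu(X_i)-f\rangle_i+u_{j,A_i}\{Y_i-\widehat\mu_{A_i}(X_i)\}.$$

The average $T_j=n^{-1}\sum_is_{ij}$ measures the evidence against dominance for pair $j$. Go through the pairs in increasing order of $T_j$, keeping each unless it completes a cycle. Report any ordering consistent with the pairs kept.

The computation consists of $n$ convex quadratic programs, each with $O(d^2)$ variables. The weight update is that of Cesa-Bianchi et al. (2007), and the final step follows the ranked pairs rule of Tideman (1987).

**Theorem 5 (Doubly robust ranking).** *Let $\alpha\le1/2$, $\varepsilon_n^2=\log(d/\alpha)/n$ and $\tau=8\beta^2+512\kappa\varepsilon_n^2$.*

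*(i) With probability at least $1-\alpha/2$, every pair $j=(a,b)$ in which $a$ dominates $b$ at margin $\delta$ has $T_j\le\tau$.*

*(ii) If $\delta>100\kappa\,\Delta(\varepsilon_n+\beta)$, then with probability at least $1-\alpha/2$ the pairs with $T_j\le\tau$ contain no cycle. The procedure then meets Criterion 1 with probability at least $1-\alpha$.*

The procedure does not use $\Delta$, $\beta$ or the covariate law. If a bound $\beta$ is available, part (i) lets the analyst certify the ranking by checking that the pairs with $T_j\le\tau$ contain no cycle.

One can take $\beta=0$ if either nuisance estimate is correct. The known-design rate holds whenever $\beta\lesssim\varepsilon_n$. Condition (4) involves a maximum over treatments and no squared propensity error on its own. The remainder for the smooth trimmed estimator of McClean et al. includes $d$ times a double sum of products of propensity errors.

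### 5.2 Optimality

We use a structure-agnostic model in the sense of Balakrishnan et al. (2023). Fix a reference design $G$ with propensity scores $\widehat\pi$, a nonatomic covariate law and modulus $\Delta_G$. Let $\mathcal P(\widehat\mu,\beta)$ contain the exchangeable laws that satisfy (4) and $\pi\le2\widehat\pi$, and whose design has density in $[1/2,2]$ with respect to $G$.

**Theorem 6 (Minimax resolution with estimated nuisances).** *There are absolute constants $c,C>0$ such that the following hold for every such $G$, every $\beta\ge0$, $\alpha\le d^{-3}$, $n\ge\log(1/\alpha)$ and $\delta\in(0,1)$.*

*(i) If $\delta>C\Delta_G(\varepsilon_n+\beta)$, then for every $\widehat\mu$ the procedure above, with $\kappa=2$, has error at most $\alpha$ on $\mathcal P(\widehat\mu,\beta)$.*

*(ii) If $\delta<c\Delta_G(\varepsilon_n+\beta)$, then for some $\widehat\mu$ every procedure has error greater than $\alpha$ on $\mathcal P(\widehat\mu,\beta)$.*

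Sampling error and nuisance error therefore enter through the same modulus, for every overlap pattern.

## 6 Discussion

A comparability criterion with convex premises is as hard as its tightest conflict, up to a cost logarithmic in the number of implications. For rankings, this gives the resolution of a study, the overlap it requires, and an optimal doubly robust procedure.

Several limitations remain. The two exponents in Theorem 1 need not meet when likelihood ratios are unbounded. At a fixed error level with growing $d$, Corollary 2 leaves logarithmic gaps. The estimator in Theorem 2 is not computationally explicit, and the explicit procedure covers only $V=X$ with unrestricted regressions. We have not optimized its constants or studied it numerically. Finally, the output is an ordering, and effect sizes still require a choice of target population.

# Appendix

- Appendix A proves the results on general criteria in Section 3.
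- Appendix B proves the results on resolution and positivity in Section 4.
- Appendix C proves the results on estimated nuisance functions in Section 5.

## A Minimax error proofs

We may take the dominating measure to be a probability measure, and we identify laws with densities. Put $\eta=1-\lambda$ and

$$\Phi_j(q)=\sup_{p\in K_j}\int q^\lambda p^\eta=\exp\{-\eta D_\lambda(q\|K_j)\}.$$

The integral is jointly concave in $(q,p)$ and $K_j$ is convex, so $\Phi_j$ is concave.

**Lemma 1 (One forecast).** *Let $\xi>0$, and let $\nu$ be a probability vector with positive entries. There are a density $q$ and positive finite functions $g_1,\dots,g_m$ such that*

$$\sum_j\nu_jg_j\le1+\xi,\qquad \int p\,g_j^{-\lambda/\eta}\le(1+\xi)\{\Phi_j(q)+\xi^\eta\}^{1/\eta}\quad\text{for all }j\text{ and }p\in K_j.$$

*Proof.* We use Ekeland's (1974) principle. If $F$ is continuous and bounded above on a complete metric space, then for each $\theta>0$ there is a point $z$ with $F(z')\le F(z)+\theta\operatorname{dist}(z,z')$ for all $z'$.

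Consider tuples $(q,p_1,\dots,p_m)$, where $q$ is any density and $p_j$ lies in the $L_1$ closure of $K_j$. The sum of the $L_1$ distances makes this space complete. Put

$$r_j=p_j+\xi,\qquad J_j=\int q^\lambda r_j^\eta,\qquad F=\sum_j\nu_j\log J_j.$$

Each $J_j$ is positive. By Hölder's inequality it is bounded and continuous. Take the point given by Ekeland's principle, with $2\theta=\xi\min(\lambda,\eta\min_j\nu_j)$.

Move one component along a segment towards another admissible density. The right derivative of $F$ is then at most $2\theta$. By concavity, the difference quotients of the integrands increase as the step shrinks. Monotone convergence therefore lets us differentiate under the integral.

First move $q$ towards the constant density. This shows $q>0$ almost everywhere, since otherwise the derivative would be $+\infty$. Define $g_j=(r_j/q)^\eta/J_j$. Moving $q$ towards any density $q'$ gives

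$$\lambda\Big(\int q'\sum_j\nu_jg_j-1\Big)\le2\theta.$$

Hence $\sum_j\nu_jg_j\le1+\xi$ almost everywhere. Set every $g_j$ to one on the exceptional null set.

Next move $p_j$ towards $p\in K_j$. This gives

$$\nu_j\eta\Big\{J_j^{-1}\int(p+\xi)(q/r_j)^\lambda-1\Big\}\le2\theta,$$

so $\int p(q/r_j)^\lambda\le(1+\xi)J_j$. Since $g_j^{-\lambda/\eta}=(q/r_j)^\lambda J_j^{\lambda/\eta}$, we obtain $\int pg_j^{-\lambda/\eta}\le(1+\xi)J_j^{1/\eta}$. Finally, $r_j^\eta\le p_j^\eta+\xi^\eta$ and $\int q^\lambda\le1$ give $J_j\le\Phi_j(q)+\xi^\eta$. ∎

### Proof of Theorem 2

Fix $\xi>0$ and start with $W_{0j}=1$. At step $i$, round each $W_{i-1,j}$ up to an integer power of $1+\xi$, and normalize to obtain $\nu$. Let $q_i$ and $g_{ij}$ be given by Lemma 1, and set $W_{ij}=W_{i-1,j}\,g_{ij}(Z_i)$. Only countably many vectors $\nu$ can occur, so the construction is measurable. The estimator has density $\widehat q=n^{-1}\sum_iq_i$.

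The total weight grows by at most a factor $(1+\xi)^2$ per step. Hence

$$\prod_ig_{ij}(Z_i)=W_{nj}\le m(1+\xi)^{2n}.$$

Let $P\in K_j$. Both $q_i$ and $g_{ij}$ are determined by earlier observations, so Lemma 1 and iterated expectations give

$$\mathbb E_P\prod_i g_{ij}(Z_i)^{-\lambda/\eta}\{\Phi_j(q_i)+\xi^\eta\}^{-1/\eta}\le(1+\xi)^n.$$

The arithmetic–geometric mean inequality and concavity of $\Phi_j$ give $\prod_i\{\Phi_j(q_i)+\xi^\eta\}\le\{\Phi_j(\widehat q)+\xi^\eta\}^n$. Combining the three bounds,

$$\mathbb E_P\{\Phi_j(\widehat q)+\xi^\eta\}^{-n/\eta}\le m^{\lambda/\eta}(1+\xi)^{n(1+2\lambda/\eta)}.$$

By Markov's inequality,

$$P^n\{D_\lambda(\widehat q\|K_j)\ge x\}\le m^{\lambda/\eta}(1+\xi)^{n(1+2\lambda/\eta)}(e^{-\eta x}+\xi^\eta)^{n/\eta}.$$

The right side tends to $m^{\lambda/\eta}e^{-nx}$ as $\xi\downarrow0$. Choose $\xi$ small enough. ∎

### Proof of Theorem 1

*Upper bound.* We may assume $\rho_\lambda>0$. Fix $0<x<\rho_\lambda$ and $c>1$, and take $\widehat Q$ from Theorem 2. By (1), the set $\widehat S=\{j:D_\lambda(\widehat Q\|K_j)<x\}$ is not a conflict. Report an element of $\bigcap_{j\in\widehat S}R_j$.

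An error requires a true premise outside $\widehat S$. This has probability at most $m\cdot c\,m^{\lambda/(1-\lambda)}e^{-nx}$. Let $c\downarrow1$ and $x\uparrow\rho_\lambda$.

*Lower bound.* Assume $\rho_\gamma<\infty$ and fix $x>\rho_\gamma$. There are a minimal conflict $S$, a law $Q$ and laws $P_j\in K_j$ with $D_\gamma(Q\|P_j)\le x$ for $j\in S$.

For any procedure, the events $E_j=\{\text{report}\notin R_j\}$, $j\in S$, cover the sample space. Some $j$ therefore has $Q^n(E_j)\ge1/k$. Hölder's inequality gives

$$Q^n(E_j)\le\{e^{nx}P_j^n(E_j)\}^{(\gamma-1)/\gamma}.$$

The event $E_j$ is an error under a law in $H_j$ that generates $P_j$. Rearrange and let $x\downarrow\rho_\gamma$. ∎

The next lemma compares radii of different orders.

**Lemma 2 (Change of order).** *Let $0<s\le1\le s'$. Let $p_j$ be densities with respect to a probability measure, with $0<t\le p_j\le M$. If a density $q$ has $D_s(q\|p_j)\le x$ for all $j$, then some density $q'$ satisfies*

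$$D_{s'}(q'\|p_j)\le\frac{s'}s\Big(\frac{Me^x}t\Big)^{s'-s}x\quad\text{for all }j.$$

*Proof.* We first truncate $q$ at $\bar M=Me^x$. Suppose $s<1$, and put $z=e^{-(1-s)x}$, so that $\int q^sp_j^{1-s}\ge z$. By Hölder's inequality, $\{q>0\}$ has measure at least $1/\bar M$. Hence $q'=\min(cq,\bar M)$ is a density for some $c\in[1,\infty]$, with the convention $\infty\cdot0=0$.

Write $q=q'/c+u$. Then $u\ge0$ is supported on $\{q'=\bar M\}$ and has integral $1-1/c$. Let $J=\int q'^sp_j^{1-s}$. The tangent inequality for $y\mapsto y^s$ at $q'$ gives

$$z\le\int q^sp_j^{1-s}\le J+s\int_{q>0}(q-q')(p_j/q')^{1-s}\le J+s(1-1/c)(z-J).$$

Since $s(1-1/c)<1$, it follows that $J\ge z$, that is, $D_s(q'\|p_j)\le x$. The density $q'$ does not depend on $s$, so the case $s=1$ follows by letting $s\uparrow1$.

Now $q'/p_j\le\bar M/t$. Define $\psi_s$ by $\psi_s(1)=\psi_s'(1)=0$ and $\psi_s''(y)=y^{s-2}$, and let $I_s=\int p_j\psi_s(q'/p_j)$. Comparing second derivatives gives $I_{s'}\le(\bar M/t)^{s'-s}I_s$. Also $D_1=I_1$, and $D_s=(s-1)^{-1}\log\{1+s(s-1)I_s\}$ for $s\ne1$. Hence $sI_s\le D_s$ and $D_{s'}\le s'I_{s'}$, which proves the claim. ∎

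### Proof of Corollary 1

Use the given probability measure as the dominating measure. Taking it as $Q$ shows $\rho_1\le\log M$. Lemma 2 with $t=1/M$ then gives, for $0<h\le1/2$,

$$\rho_{1-h}\ge(1-h)M^{-3h}\rho_1,\qquad\rho_{1+h}\le(1+h)M^{3h}\rho_1.$$

By Theorem 1 with $k=m$,

$$|\log(1/\alpha_n^*)-n\rho_1|\le C_M\,hn\rho_1+2(\log m)/h.$$

Take $h=\min\{1/2,\sqrt{(\log m)/(n\rho_1)}\}$. ∎

## B Resolution and positivity proofs

### Proof of Theorem 3

Use $\mathbb P_0$ as the dominating measure. Define $\Delta_s(x)$ as in (2), with $Q\ll\mathbb P_0$ and the constraint $D_s(Q\|P_j)\le x$. Thus $\Delta(\varepsilon)=\Delta_1(\varepsilon^2)$. By Assumption 1, the sets $K_j(\delta)$ are convex. We discard the empty ones. Write $L=\log(1/\alpha)$, so that $\log d=h^2L$ and $h\le3^{-1/2}$.

If $\delta>\Delta_{1-h}\{(1+2h)\varepsilon^2\}$, then $n\rho_{1-h}\ge(1+2h)L$. Since $m<d^2$, Theorem 1 gives

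$$\alpha_n^*<d^{2/h}e^{-(1+2h)L}=\alpha.$$

If $\delta<\Delta_{1+2h}\{(1-3h/2)\varepsilon^2\}$, then $n\rho_{1+2h}\le(1-3h/2)L$. Theorem 1 with $k=d$ gives

$$\alpha_n^*\ge d^{-(1+2h)/(2h)}e^{-(1-3h/2)L}=\alpha e^{(h-h^2)L}>\alpha.$$

Therefore

$$\Delta_{1+2h}\{(1-3h/2)\varepsilon^2\}\le\delta_n^*(\alpha)\le\Delta_{1-h}\{(1+2h)\varepsilon^2\}. \tag{5}$$

Let $0<s\le1\le s'$ and $c\in(0,1]$, and put $\Lambda=(s'/s)(Me^x/h)^{s'-s}$. We claim that

$$\Delta_{s'}(cx)\ge\omega\,\Delta_s(x),\qquad\text{where }\omega=c(1-h)/\Lambda. \tag{6}$$

Take a cycle and laws witnessing a margin $\delta<\Delta_s(x)$. Mix each counterfactual law with $\mathbb P_0^c$, and $Q$ with $\mathbb P_0$, giving the neutral law weight $1-\omega\ge h$. The law of $V$ is unchanged, so dominance now holds at margin $\omega\delta$. By joint convexity, the divergences are at most $\omega x$. The densities of the new $P_j$ lie in $[h,M]$. Lemma 2 gives a law whose divergences of order $s'$ to them are at most $\Lambda\omega x\le cx$. This proves (6).

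Apply (6) to both ends of (5), using $\varepsilon\le1$:

$$\frac{(1-3h/2)(1-h)}{1+2h}\Big(\frac h{eM}\Big)^{2h}\Delta(\varepsilon)\le\delta_n^*(\alpha)\le\frac{1+2h}{(1-h)^2}\Big(\frac{e^3M}h\Big)^h\Delta(\varepsilon).$$

For $h\le3^{-1/2}$, the logarithms of both factors are at most $Ch\log(eM/h)$ in absolute value. ∎

### A quadratic modulus

In Example 1, define $\widetilde\Delta(\varepsilon)$ as the supremum of the margins $\delta$ for which there exist a cycle $\mathcal C$, a center $\bar\mu\in\mathcal M$ and regressions $\mu^j\in\mathcal M$ such that, for every $j=(a,b)\in\mathcal C$,

$$\mathbb E(\mu_a^j-\mu_b^j\mid V)>\delta\ \text{ a.s.},\qquad\|\mu^j-\bar\mu\|_\pi\le\varepsilon.$$

We call such a collection a *witness*. To *shrink* a witness by $t\in(0,1]$ is to replace each regression $\mu$ in it by $1/2+t(\mu-1/2)$. This multiplies both its margin and its radius by $t$.

**Lemma 3.** *The ratio $\widetilde\Delta(\varepsilon)/\varepsilon$ is nonincreasing, and $\widetilde\Delta(\varepsilon)/3\le\Delta(\varepsilon)\le2\widetilde\Delta(\varepsilon)$.*

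*Proof.* Shrinking proves the first claim.

Shrink a witness by $1/3$. All means then lie in $[1/3,2/3]$. The $\chi^2$ divergence from the center to each other law is at most $(9/2)(\varepsilon/3)^2\le\varepsilon^2$. This gives the lower bound.

For the upper bound, take laws as in (2). By the triangle inequality, $\int(\sqrt{p_j}-\sqrt{p_{j'}})^2\le4\varepsilon^2$. For Bernoulli outcomes with a common design, this integral is at least $\|\mu^j-\mu^{j'}\|_\pi^2$. Using one $\mu^{j'}$ as the center gives $\Delta(\varepsilon)\le\widetilde\Delta(2\varepsilon)\le2\widetilde\Delta(\varepsilon)$. ∎

### Proof of Theorem 4

*Upper bound.* Take a witness with margin $\delta$, and let $B$ be the treatments on its cycle. If $f,g\in\mathcal F$, then $(f-g)_+/2\in\mathcal F$. So for any template $w$ and any $j=(a,b)$ on the cycle,

$$\delta\le\mathbb E\{w(\mu_a^j-\mu_b^j)\}\le\mathbb E\{w(\bar\mu_a-\bar\mu_b)\}+2\operatorname{err}_a(w)+2\operatorname{err}_b(w).$$

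Summing around the cycle cancels the terms in $\bar\mu$. Hence $\widetilde\Delta\le4\Omega$, and Lemma 3 applies.

*Lower bound.* Assume $\Omega=\Omega(\varepsilon)>0$. Let $B$ attain the maximum, and put $k=|B|$.

*Step 1: duality.* The set $\mathcal U_a=\{f\in\mathcal F:\mathbb E(\pi_af^2)\le\varepsilon^2\}$ is convex and bounded in $L_2$. It is also closed, because the pointwise upper limit of an almost surely convergent sequence in $\mathcal F$ lies in $\mathcal F$. So it is weakly compact. The map $f\mapsto\mathbb E(wf)$ is weakly continuous on it, as one sees by truncating $w$.

Fan's (1953) minimax theorem allows the infimum and maximum to be exchanged for a bilinear function on a product of convex sets, when the maximization is over a compact set on which the function is continuous. Apply it to $k^{-1}\sum_{a\in B}\mathbb E(wf_a)$. It yields $f_a\in\mathcal U_a$ such that $\bar f_a=\mathbb E(f_a\mid V)$ satisfy

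$$k^{-1}\sum_{a\in B}\bar f_a\ge\Omega\quad\text{a.s.} \tag{7}$$

Since $V=X$ or $\ell\equiv1$, we may take $\bar f_a\in\mathcal F$.

*Step 2: a random cycle.* This step is a discrete version of covering a circle by random arcs (Dvoretzky, 1956). Put $\delta=\Omega/\{2\log(e/\varepsilon)\}$. Order $B$ uniformly at random as $a_1,\dots,a_k$, with indices modulo $k$. Define

$$U_i=\max_{0\le r<k}(\bar f_{a_{i-r}}-r\delta).$$

Each $U_i$ is a function of $V$ and lies in $\mathcal F$. Also $U_{i+1}\le\max(U_i-\delta,\bar f_{a_{i+1}})$, and therefore

$$\max(U_i,\delta)-U_{i+1}+\bar f_{a_{i+1}}\ge\delta. \tag{8}$$

Fix a covariate value satisfying (7), and let $N_s=\#\{a\in B:\bar f_a<s\delta\}$. The event $U_i<\delta$ requires $\bar f_{a_{i-s+1}}<s\delta$ for $s=1,\dots,k$. The sets counted by $N_s$ are nested. So, conditionally on $a_i$, the event has probability at most

$$\prod_{s=2}^k\frac{(N_s-s+1)_+}{k-s+1}\le\prod_{s=2}^k\frac{N_s}k\le\exp\Big\{1-\sum_{s=1}^k(1-N_s/k)\Big\}.$$

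If $N_k<k$, the first product is zero. Otherwise the sum equals $k^{-1}\sum_a\lfloor\bar f_a/\delta\rfloor\ge\Omega/\delta-1$. In both cases the probability is at most $e^{2-\Omega/\delta}=\varepsilon^2$.

Since $\sum_a\pi_a\le1$, the average over orderings of $\sum_i\mathbb E\{\pi_{a_i}\mathbf 1(U_i<\delta)\}$ is at most $\varepsilon^2$. Fix an ordering for which this sum is at most $\varepsilon^2$.

*Step 3: the witness.* Set $\bar\mu_{a_i}=(1+U_i)/2$, and $\bar\mu_a=1/2$ for $a\notin B$. For $j=(a_i,a_{i+1})$, let $\mu^j$ agree with $\bar\mu$ except that

$$\mu^j_{a_i}=\frac{1+\max(U_i,\delta)}2,\qquad\mu^j_{a_{i+1}}=\frac{U_{i+1}+1-f_{a_{i+1}}}2.$$

All these functions lie in $\mathcal F$, and $\|\mu^j-\bar\mu\|_\pi^2\le\varepsilon^2/2$. By (8), the conditional difference given $V$ is at least $\delta/2$. Thus $\widetilde\Delta(\varepsilon)\ge\delta/2$, and Lemma 3 completes the proof. ∎

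### Proof of Corollary 2

The upper bound follows from $\delta_n^*(\alpha)\le\delta_n^*(d^{-3})$, Theorems 3 and 4, and Lemma 3.

For the lower bound, let $L=\log(10d)$ and $t=1/(100L)$. Take a witness with radius $\sqrt{L/n}$ and margin $\delta$, and shrink it by $t$. Each treatment $a$ on the cycle has a regression $\mu_a^+$ from its outgoing pair and a regression $\mu_a^-$ from its incoming pair. Choose between them by independent fair coins, and give the other treatments regression $1/2$. Every choice lies in $\mathcal F^d$. For a pair $(a,b)$ on the cycle, dominance holds at margin $t\delta$ when the coins of $a$ and $b$ are $+$ and $-$.

The coins are independent given the data. The posterior log odds $S_a$ for coin $a$ is a sum of $n$ copies of a log likelihood ratio $\zeta$, which vanishes unless $A=a$. All means lie in $[0.4,0.6]$, and $\mathbb E\{\pi_a(\mu_a^+-\mu_a^-)^2\}\le4t^2L/n$. So, under any choice of coins,

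$$|\zeta|\le2.5t,\qquad n\mathbb E\zeta^2\le25t^2L,\qquad n|\mathbb E\zeta|\le17t^2L,$$

where the last bound uses $D_1\le\chi^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{\pm8LS_a}\le e^{0.014+0.16L}$. Hence $\mathbb P(|S_a|>1/4)\le e^{-L}$.

With probability at least $9/10$, all the $|S_a|$ are therefore at most $1/4$. On that event, each dominance on the cycle has posterior probability at least $(1+e^{1/4})^{-2}>1/6$. Every ordering reverses one of them, so the Bayes error exceeds $1/10$. Thus $\delta_n^*(\alpha)\ge t\widetilde\Delta(\sqrt{L/n})\ge t\widetilde\Delta(\varepsilon)$. Apply Lemma 3 and Theorem 4. ∎

## C Proofs for estimated nuisance functions

### Proof of Theorem 5

Let $m=d(d-1)$ and $\eta=1/(32\kappa)$. The set $\mathcal V_j$ constrains coordinates outside $j$ only to lie in $[0,1]$. So the solution in step 1 remains optimal when the support restriction on $u_j$ is dropped. This has two consequences.

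First, $f$ is the weighted mean of the points $f+u_j$ on all coordinates with $\widehat\pi_c(X_i)>0$. Hence $\sum_jW_ju_j=0$ on these coordinates, which almost surely include $A_i$. It follows that $\sum_jW_j\varphi_{ij}=0$. Since $|\varphi_{ij}|\le2$, the weights stay positive and always sum to $m$.

Second, $f+u_j$ is a projection of $f$ onto $\mathcal V_j$. Hence

$$\langle u_j,v-f\rangle_i\ge s_{ij}\quad\text{for all }v\in\mathcal V_j. \tag{9}$$

*Part (i).* Suppose dominance holds for $j=(a,b)$, so that $\mu(X)\in\mathcal V_j$ almost surely. Let

$$B_j=\sum_{c\in\{a,b\}}(\pi_c-\widehat\pi_c)^2(\mu_c-\widehat\mu_c)^2/\widehat\pi_c.$$

Then $B_j\le2\kappa$ and $\mathbb EB_j\le2\beta^2$. Write $\mathbb E_i$ for expectation given $X_i$ and the earlier observations. By (9) and Cauchy–Schwarz,

$$\mathbb E_i\varphi_{ij}=\langle u_j,\mu-f\rangle_i+\sum_c(\pi_c-\widehat\pi_c)u_{j,c}(\mu_c-\widehat\mu_c)\ge s_{ij}-\sqrt{s_{ij}B_j}\ge\frac{s_{ij}-B_j}2.$$

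Also $\mathbb E_i\varphi_{ij}^2\le2s_{ij}+2\kappa s_{ij}\le4\kappa s_{ij}$. Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$,

$$\mathbb E_i(1+\eta\varphi_{ij})^{-1}\le\exp(-\eta s_{ij}/4+\eta B_j/2).$$

Multiply by $e^{\eta s_{ij}/4}$ and average over $X_i$, using $\mathbb Ee^{\eta B_j/2}\le1+\eta\mathbb EB_j\le e^{2\eta\beta^2}$. Iterating over $i$ and using $\prod_i(1+\eta\varphi_{ij})\le m$ gives

$$\mathbb E\exp(\eta nT_j/4)\le m\exp(2\eta n\beta^2).$$

Since $\log(2m^2/\alpha)\le4n\varepsilon_n^2$, Markov's inequality gives $\mathbb P(T_j>\tau)\le\alpha/(2m)$. A union bound proves (i).

*Part (ii).* Let $f_i(x)$ and $u_{ij}(x)$ be the solution that step $i$ would produce at covariate value $x$. These functions are determined by the earlier observations. Let $\bar s_{ij}$ be the mean of $s_{ij}$ given those observations. Then $\|u_{ij}\|_\pi^2\le\kappa\bar s_{ij}$.

We have $s_{ij}\in[0,1]$, and $e^{-y}\le1-y/2$ on that interval. Hence $\mathbb E\exp\{\sum_i(\bar s_{ij}/2-s_{ij})\}\le1$. Since $\log(2m/\alpha)\le2n\varepsilon_n^2$, with probability at least $1-\alpha/2$,

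$$n^{-1}\sum_i\bar s_{ij}\le2T_j+4\varepsilon_n^2\quad\text{for all }j.$$

Set $\bar\mu=n^{-1}\sum_if_i$ and $\mu^j=\bar\mu+n^{-1}\sum_iu_{ij}$. Then $\mu^j(x)\in\mathcal V_j$ for all $x$. On the event above, Jensen's inequality shows that each pair with $T_j\le\tau$ satisfies

$$\|\mu^j-\bar\mu\|_\pi^2\le\kappa(2\tau+4\varepsilon_n^2)\le\{33\kappa(\varepsilon_n+\beta)\}^2.$$

A cycle of such pairs would imply, by Lemma 3,

$$\delta\le\widetilde\Delta\{33\kappa(\varepsilon_n+\beta)\}\le99\kappa\Delta(\varepsilon_n+\beta).$$

This contradicts the hypothesis. The pairs with $T_j\le\tau$ are processed first and contain no cycle, so all are kept. Together with (i), this proves the theorem. ∎

### Proof of Theorem 6

The norms $\|\cdot\|_\pi$ of the designs in the class are within a factor $\sqrt2$ of the norm for $G$. Part (i) therefore follows from Theorem 5 and Lemma 3.

For part (ii), all moduli refer to $G$. Lemma 3 gives $\Delta(\varepsilon_n+\beta)\le2\widetilde\Delta(\varepsilon_n)+2\widetilde\Delta(\beta)$. Laws with design $G$ belong to the class for every $\widehat\mu$, and $\varepsilon_n^2\le(4/3)\log(1/\alpha)/n$. So Theorem 3 covers margins below a constant multiple of $\widetilde\Delta(\varepsilon_n)$. It remains to treat $\delta<\widetilde\Delta(\beta)/12$. We perturb the propensity scores and regressions with common random signs, a device used by Robins et al. (2009).

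Take a witness with margin $12\delta$ and radius $\beta$, and shrink it by $1/12$. Let $\widehat\mu$ be its center. Let $Q$ have design $G$ and Bernoulli outcomes with mean $\widehat\mu$. Any procedure reverses some pair $j$ of the cycle with $Q^n$-probability at least $1/d$. Put $f=\mu^j-\widehat\mu$ and $f_\bullet=\sum_c\widehat\pi_cf_c$. Then $|f_a|\le1/12$, and $\|f\|_\pi\le\beta/12$ under $G$.

Let $\sigma(x)\in\{-1,1\}$ satisfy $\mathbb E_G(\sigma f_\bullet)=0$. Define an exchangeable law $P_\sigma$ with Bernoulli outcomes by

$$\frac{dP_\sigma}{dG}(x,a)=1-4\sigma(x)f_a(x),\qquad\mu_a=\widehat\mu_a+f_a+\sigma/4.$$

The design density lies in $[2/3,4/3]$, and the means lie in $[0,1]$. The term $\sigma/4$ is common to all treatments, so dominance holds for $j$ at margin $\delta$. Moreover,

$$\frac{\pi_a}{\widehat\pi_a}=\frac{1-4\sigma f_a}{1-4\sigma f_\bullet}\le2,\qquad\Big|\frac{\pi_a}{\widehat\pi_a}-1\Big|\le6|f_a-f_\bullet|,\qquad|\mu_a-\widehat\mu_a|\le\frac13.$$

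The left side of (4) is thus at most

$$\frac{16}3\,\mathbb E_G\sum_a\widehat\pi_a(f_a-f_\bullet)^2\le\frac{16}3\Big(\frac\beta{12}\Big)^2\le\beta^2.$$

So $P_\sigma\in\mathcal P(\widehat\mu,\beta)$.

Partition the covariate space into $N$ cells of equal $G$-probability. Since the covariate law is nonatomic, each cell carries a sign function whose product with $f_\bullet$ integrates to zero over that cell. Form $\sigma$ by multiplying these functions by independent fair signs.

Averaging over $\sigma(x)=\pm1$ turns $1-4\sigma f_a$ into $1$, and turns $(1-4\sigma f_a)(\widehat\mu_a+f_a+\sigma/4)$ into $\widehat\mu_a$. The mixture of the laws $P_\sigma^n$ therefore has the same density as $Q^n$ wherever the $n$ covariates lie in distinct cells. That event has $Q^n$-probability at least $1-n^2/N$.

Consequently, under some $P_\sigma$ the procedure reverses $j$ with probability at least $1/d-n^2/N$. This exceeds $\alpha$ for large $N$. ∎
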